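# Optimal Adaptive Bayesian Estimation of the Long Memory Parameter of a Gaussian Series over Sobolev Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian estimation of the memory parameter $d$ of a stationary Gaussian series with unknown mean, using the exact likelihood. The short memory log-spectrum has unknown Sobolev smoothness $\beta>1/2$, and the true $d$ is interior to its prior range. We add a sparse multiscale layer to the hierarchical fractional exponential (FEXP) prior. The resulting prior depends on neither $\beta$ nor the sample size $n$. With geometric inclusion probabilities, the posterior mean of $d$ has mean squared error $O\{(\log n/n)^{(2\beta-1)/(2\beta)}\}$. With polynomial inclusion probabilities, the posterior of $d$ contracts at rate $(\log\log n/n)^{(2\beta-1)/(4\beta)}$. Lower bounds show that neither logarithmic factor can be reduced by a procedure that adapts over an interval of values of $\beta$. This answers a question of Kruijer and Rousseau. Both posteriors also recover the log-spectral density in $L^2$ at rate $(\log n/n)^{\beta/(2\beta+1)}$.

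**Keywords:** adaptation; FEXP; hierarchical Bayes; long-range dependence; minimax rate; posterior contraction

## 1 Introduction

Inference on long-range dependence requires separating a singularity of the spectrum from an unknown short memory component. The smoothness of that component determines how well this can be done, and it is rarely known. A useful Bayesian procedure should therefore find the right resolution from the data.

We consider a stationary Gaussian series with mean $\mu$ and spectral density

$$f(\lambda)=|1-e^{-i\lambda}|^{-2d}\exp\Big\{\sum_{j\ge0}b_j\cos(j\lambda)\Big\},\qquad \lambda\in[-\pi,\pi].\tag{1}$$

When the sum is finite this is the FEXP model. Holan, McElroy and Chakraborty (2009), building on Liseo et al. (2001), treated its order as a bounded random parameter. Their Theorem 1 states that the posterior mean of $d$ is consistent under the exact likelihood when $\mu$ is unknown and the true order is finite. It gives no rate.

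Rousseau et al. (2012) allowed an infinite expansion, with zero mean and priors supported on a Sobolev ball. They obtained consistency for $d$ and a nearly minimax rate for $\log f$. Grazian (2024) studied consistency of a Bayesian log-periodogram regression.

The closest work is Kruijer and Rousseau (2013). The minimax rate for $d$ under Sobolev smoothness $\beta$ is $n^{-(2\beta-1)/(4\beta)}$ (Moulines and Soulier 2003). For zero mean and *known* $\beta>1$, Kruijer and Rousseau obtained the posterior rate $(\log n/n)^{(2\beta-1)/(4\beta)}$ by fixing the order as a function of $n$ and $\beta$. For $\beta>5/2$ they also showed that their random order priors can lose a power of $n$, because the order that suits $f$ is too small for $d$. They left the construction of an adaptive minimax Bayesian procedure for $d$ as an open problem (end of Section 2.3 of the arXiv version).

We solve this problem for every $\beta>1/2$, with unknown mean and without restricting the prior to a Sobolev ball. One of our posteriors contracts faster than the rate they obtained with $\beta$ known. We also determine the cost of adaptation, both for posterior contraction and for quadratic risk.

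Several ideas come from earlier work. Frequentist estimators of $d$ that adapt up to powers of $\log n$ are due to Giraitis et al. (2000) and Iouditsky et al. (2001). The $\log n$ cost of adaptation in quadratic risk goes back to Lepski (1990) and Brown and Low (1996). A $\log\log n$ cost appears in Spokoiny (1996) for testing and in Carpentier and Kim (2015) for the tail index. Our lower bounds adapt these arguments.

Modifying a prior along a least favorable direction was proposed for regular functionals by Yang et al. (2015) and Ray and van der Vaart (2020). Here that direction changes with the unknown resolution. We include one direction per dyadic scale and select among them with a spike-and-slab prior, in the spirit of Hoffmann et al. (2015).

Section 2 sets out the model and the prior. Section 3 states the upper and lower bounds, and Section 4 discusses their scope. The proofs are in the appendices.

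## 2 Hierarchical Bayesian FEXP Model

### 2.1 Bayesian FEXP

Write $\int h=(2\pi)^{-1}\int_{-\pi}^{\pi}h(\lambda)\,\mathrm d\lambda$, and let $\|h\|_p$ be the corresponding norms. Let $\Sigma(h)$ be the $n\times n$ matrix with entries $\int he^{i(j-k)\lambda}$. The sample is $X\sim\mathcal N(\mu\underline1,\Sigma(f))$, where $\underline 1$ is the vector of ones.

Fix an open interval $\mathcal D\subset(-1/2,1/2)$, a compact set $\mathcal K\subset\mathcal D$ and $R>0$. Put

$$\Theta_\beta=\Big\{(d,\mu,b):\ d\in\mathcal K,\ |\mu|\le R,\ \sum_{j\ge0}(1+j)^{2\beta}b_j^2\le R^2\Big\}.$$

True values carry a tilde, and $\mathbb P$ and $\mathbb E$ refer to the true law.

### 2.2 Likelihood Calculations

We give $\mu$ an independent $\mathcal N(\mu_0,\sigma_\mu^2)$ prior with $\sigma_\mu>0$. Integrating it out leaves the law $Q_f=\mathcal N(\mu_0\underline1,\Sigma(f)+\sigma_\mu^2\underline1\,\underline1')$. For the analysis, define

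$$\Omega=\Sigma(\tilde f)+\sigma_\mu^2\underline1\,\underline1',\qquad Z=\Omega^{-1/2}(X-\mu_0\underline1),\qquad A(h)=\Omega^{-1/2}\Sigma(\tilde fh)\Omega^{-1/2}.$$

Let $r=\log(f/\tilde f)$ and $\Delta(r)=A(e^r-1)$. Under $Q_f$ we have $Z\sim\mathcal N(0,I+\Delta(r))$. Hence

$$\ell(r):=\log\frac{\mathrm dQ_f}{\mathrm dQ_{\tilde f}}=\tfrac12\mathcal Q(B(r))-\tfrac12\operatorname{tr}\kappa(\Delta(r)),\tag{2}$$

where

$$\mathcal Q(H)=Z'HZ-\operatorname{tr}H,\qquad B(r)=I-(I+\Delta(r))^{-1},\qquad \kappa(x)=\log(1+x)-\frac{x}{1+x}.$$

### 2.3 Hierarchical Priors and Posteriors

The prior $\Pi$ is built from $\mu$ and the following independent variables.

- $d$ is uniform on $\mathcal D$.
- The order $m$ has probabilities satisfying $e^{-Cm\log(m+1)}\le p(m)\le Ce^{-cm}$ for $m\ge1$ and some $c,C>0$. Poisson and geometric laws qualify.
- $c_0,c_1,\dots$ are i.i.d. with a positive continuous density on $\mathbb R$. The normal–inverse gamma hierarchy of Holan et al. (2009) qualifies.
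- For $l\ge1$, $u_l=0$ with probability $1-p_l$. Otherwise $u_l$ has density

$$\frac{\sqrt l}{2|u|\log^2|u|},\qquad 0<|u|<\rho_l:=e^{-\sqrt l}.\tag{3}$$

We use either $p_l=16^{-l}$ or $p_l=(l+1)^{-4}$. The coefficients in (1) are $b_0=c_0$ and

$$b_j=c_j1_{\{j\le m\}}-\frac2j\sum_{l:\,2^l>j}u_l,\qquad j\ge1 .$$

Almost surely only finitely many $u_l$ are nonzero, so a draw from the prior is an FEXP model of finite order.

To interpret the new layer, put $u_0=d-\sum_{l\ge1}u_l$ and $g_l(\lambda)=2\sum_{j\ge2^l}j^{-1}\cos(j\lambda)$. Since $g_0=-2\log|1-e^{-i\lambda}|$,

$$\log f=\sum_{j\le m}c_j\cos(j\lambda)+\sum_{l\ge0}u_lg_l .\tag{4}$$

Let $a_l=u_0+\dots+u_l$. For $j>m$ with $2^l\le j<2^{l+1}$, the $j$th cosine coefficient of $\log f$ is $2a_l/j$. Thus $a_l$ is the apparent memory parameter at scale $2^l$, and $a_l=d$ for all large $l$. One variable $u_l$ can move $d$ while leaving the first $2^l$ coefficients of $\log f$ unchanged. An ordinary random order prior needs about $2^l$ variables to do this.

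The posterior $\Pi(\cdot\mid X)$ is proportional to $e^{\ell(r)}\,\mathrm d\Pi$. We write $\hat d$ for the posterior mean of $d$.

## 3 Asymptotic Properties

**Theorem 1.** *Let $\Pi$ be the prior of Section 2.3 and let $1/2<\beta_1<\beta_2<\infty$. There is a constant $C$ such that the following hold for all large $n$, uniformly over $\beta\in[\beta_1,\beta_2]$ and $(\tilde d,\tilde\mu,\tilde b)\in\Theta_\beta$.*

*(i) If $p_l=16^{-l}$, then*

$$\mathbb E(\hat d-\tilde d)^2\le\mathbb E\int(d-\tilde d)^2\,\mathrm d\Pi(\cdot\mid X)\le C\Big(\frac{\log n}{n}\Big)^{\frac{2\beta-1}{2\beta}}.$$

*(ii) If $p_l=(l+1)^{-4}$, then*

$$\mathbb E\,\Pi\Big(|d-\tilde d|>C\Big(\frac{\log\log n}{n}\Big)^{\frac{2\beta-1}{4\beta}}\,\Big|\,X\Big)\le\frac C{\sqrt{\log n}}.$$

*(iii) In both cases,*

$$\mathbb E\,\Pi\Big(\|\log f-\log\tilde f\|_2>C\Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+1}}\,\Big|\,X\Big)\le Cn^{-3}.$$

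The next result gives the sense in which (i) and (ii) are optimal. It allows randomized estimators, so it also applies to a draw from any posterior.

**Theorem 2.** *Let $d^\circ$ be an interior point of $\mathcal K$, and let $T_n$ be any sequence of possibly randomized estimators.*

*(i) Let $\beta>1/2$ and $\alpha>0$. Suppose the mean squared error of $T_n$ at $(d^\circ,0,0)$ is $O(n^{-(2\beta-1)/(2\beta)-\alpha})$. Then, for some $c>0$,*

$$\sup_{\Theta_\beta}\mathbb P\Big(|T_n-\tilde d|>c(\log n/n)^{\frac{2\beta-1}{4\beta}}\Big)\to1 .$$

*(ii) Let $1/2<\beta_1<\beta_2<\infty$. There is $c=c(\beta_1,\beta_2,R)>0$ such that, for Lebesgue almost every $\beta\in[\beta_1,\beta_2]$,*

$$\limsup_{n\to\infty}\ \sup_{\Theta_\beta}\mathbb P\Big(|T_n-\tilde d|>c(\log\log n/n)^{\frac{2\beta-1}{4\beta}}\Big)>0 .$$

**Remark 1.** The hypothesis of Theorem 2(i) holds whenever the quadratic risk of $T_n$ is within logarithmic factors of minimax on some $\Theta_{\beta'}$ with $\beta'>\beta$. Apply this to a posterior draw. It follows that, when $\mathcal K$ has an interior point, no posterior satisfies both (i) and (ii) of Theorem 1. Two different priors are therefore necessary.

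**Remark 2.** Setting every $p_l=0$ gives the prior of Holan et al. (2009) with unbounded order. Lemma 3 below still applies. It gives (iii) and, through (A.7), the slower rate $n^{-(2\beta-1)/(4\beta+2)}\log n$ for $d$.

## 4 Discussion

The random order $m$ fits the spectrum as a whole, and the variables $u_l$ remove the remaining bias in $d$. The density (3) is nearly uniform on a logarithmic scale. A correction of the size of the noise therefore costs only a power of $\log n$ in slab probability, which is what makes the $\log\log n$ rate possible.

Theorem 1 concerns the priors of Section 2.3, whereas the consistency theorem of Holan et al. (2009) is stated for general priors of bounded order. For a true model of finite order with $\tilde d\in\mathcal D$, part (i) gives mean squared error $O(n^{-1+\epsilon})$ for every $\epsilon>0$. We do not address sharp constants, coverage of credible intervals, boundary values of $d$, non-Gaussian data or the mixing of samplers.

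## References

Brown, L. D. and Low, M. G. (1996). "A constrained risk inequality with applications to nonparametric functional estimation." *Annals of Statistics*, 24: 2524–2535.

Carpentier, A. and Kim, A. K. H. (2015). "Adaptive and minimax optimal estimation of the tail coefficient." *Statistica Sinica*, 25: 1133–1144.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). "Convergence rates of posterior distributions." *Annals of Statistics*, 28: 500–531.

Giraitis, L., Robinson, P. M., and Samarov, A. (2000). "Adaptive semiparametric estimation of the memory parameter." *Journal of Multivariate Analysis*, 72: 183–207.

Grazian, C. (2024). "Bayesian consistency for long memory processes: a semiparametric perspective." arXiv:2406.12780.

Hoffmann, M., Rousseau, J., and Schmidt-Hieber, J. (2015). "On adaptive posterior concentration rates." *Annals of Statistics*, 43: 2259–2295.

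Holan, S., McElroy, T., and Chakraborty, S. (2009). "A Bayesian approach to estimating the long memory parameter." *Bayesian Analysis*, 4: 159–190.

Hosking, J. R. M. (1981). "Fractional differencing." *Biometrika*, 68: 165–176.

Iouditsky, A., Moulines, E., and Soulier, P. (2001). "Adaptive estimation of the fractional differencing coefficient." *Bernoulli*, 7: 699–731.

Kruijer, W. and Rousseau, J. (2013). "Bayesian semi-parametric estimation of the long-memory parameter under FEXP-priors." *Electronic Journal of Statistics*, 7: 2947–2969. arXiv:1202.4863.

Lepski, O. V. (1990). "On a problem of adaptive estimation in Gaussian white noise." *Theory of Probability and Its Applications*, 35: 454–466.

Liseo, B., Marinucci, D., and Petrella, L. (2001). "Bayesian semiparametric inference on long-range dependence." *Biometrika*, 88: 1089–1104.

Moulines, E. and Soulier, P. (2003). "Semiparametric spectral estimation for fractional processes." In *Theory and Applications of Long-Range Dependence*, 251–301. Boston: Birkhäuser.

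Ray, K. and van der Vaart, A. W. (2020). "Semiparametric Bayesian causal inference." *Annals of Statistics*, 48: 2999–3020.

Rousseau, J., Chopin, N., and Liseo, B. (2012). "Bayesian nonparametric estimation of the spectral density of a long or intermediate memory Gaussian process." *Annals of Statistics*, 40: 964–995.

Spokoiny, V. G. (1996). "Adaptive hypothesis testing using wavelets." *Annals of Statistics*, 24: 2477–2498.

Walker, S. (2004). "New approaches to Bayesian consistency." *Annals of Statistics*, 32: 2028–2043.

Yang, Y., Cheng, G., and Dunson, D. B. (2015). "Semiparametric Bernstein–von Mises theorem: second order studies." arXiv:1503.04493.

## Appendix A - Asymptotics

We first prove contraction for the whole spectrum. We then expand the likelihood in the directions $g_l$ and control the $a_l$ one scale at a time.

### A.1 Notation and Matrix Bounds

Constants $c,C,C_i,K_i$ depend only on the prior, $\mathcal K$, $R$, $\beta_1$ and $\beta_2$. Statements hold for large $n$, uniformly over the parameters in Theorem 1. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$. Put

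$$L=\log n,\qquad \tau=e^{-L^{1/3}},\qquad\sigma_l=(2^l/n)^{1/2},\qquad \omega=1+\log(\pi/|\lambda|),\qquad V=e^{\omega/L}.$$

The symbol $\eta$ denotes any quantity of the form $CL^C\tau$, so $\eta\to0$. Note that $n^{-c}=o(\tau^k)$ for fixed $c,k>0$, and that $\omega^j\le j!L^jV$.

For real even functions with Fourier coefficients $\hat h_j$, define

$$\langle h,k\rangle_n=\frac n2\int hk,\quad \|h\|_n^2=\langle h,h\rangle_n,\quad\|h\|_*=\sup\frac{|h|}V,\quad[h]^2=\sum_{j\in\mathbb Z}\min(|j|,n)|\hat h_j|^2 .$$

Let $W(h)=\mathcal Q(A(h))/2$, and let $\mathcal R=\{r:|r|\le\tau\omega,\ [r]\le\tau(1+\|r\|_n)\}$.

Choose $K_0$ so that $O=\{|\lambda|<n^{-K_0}\}$ satisfies $\int_OV^4(1+\tilde f)\le n^{-10}$. Outside $O$ we have $V\le C$ and $\omega\le CL$.

Abel summation gives $|\sum_{j\ge k}j^{-1}\cos j\lambda|\le C/(k|\lambda|)$. Using this, and splitting the series at $j=1/|\lambda|$ when $|\lambda|<2^{-l}$, we get the first two bounds below. The other two follow from the Fourier coefficients.

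$$|g_l|\le C\omega,\qquad\|g_l\|_1\le C(l+1)2^{-l},\qquad[g_l]^2\le CL,\qquad 1\le\sigma_l^2\|g_l\|_n^2\le2.\tag{A.1}$$

For a finite sum $\psi=\sum_{l\ge J}t_lg_l$,

$$\frac16\sum_{l\ge J}\frac{t_l^2}{\sigma_l^2}\le\frac12\sum_{l\ge J}\frac{(t_J+\dots+t_l)^2}{\sigma_l^2}\le\|\psi\|_n^2.\tag{A.2}$$

For the first inequality, write $t_l$ as a difference of partial sums. The second is Parseval's identity on dyadic blocks.

Let $\mathcal P$ be the space of polynomials $p_x=\sum_{t=1}^nx_te^{it\lambda}$. Then $x^*\Sigma(h)x=\int h|p_x|^2$ for even $h$. By Bernstein's inequality, each $p\in\mathcal P$ has $|p|\ge\|p\|_\infty/2$ on an arc of length $1/n$. Since $\tilde f\ge c|\lambda|$,

$$\|p\|_\infty^2\le Cn^2\int|p|^2\tilde f .\tag{A.3}$$

**Lemma 1.** *Let $\|h\|_*,\|k\|_*<\infty$ and $N(h)=\|h\|_n+\sqrt L\|h\|_*$. Then*

$$\|A(h)\|\le C\|h\|_*,\qquad\|A(h)\|_F\le CN(h),\qquad\|A(h)\|_{\rm tr}\le C(n\|h\|_1+L\|h\|_*),$$

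$$|\operatorname{tr}A(h)A(k)-2\langle h,k\rangle_n|\le CN(h)(\sqrt L\|k\|_*+[k]).\tag{A.4}$$

*Consequently, for $h,r\in\mathcal R$,*

$$\begin{gathered}\|A(r)\|+\|\Delta(r)\|\le\eta,\qquad\|\Delta(r)-A(r)\|_F\le\eta(1+\|r\|_n),\\ |\operatorname{tr}A(h)A(r)-2\langle h,r\rangle_n|\le\eta(1+\|h\|_n)(1+\|r\|_n).\end{gathered}\tag{A.5}$$

*These bounds also hold when $\sigma_\mu=0$.*

**Proof.** Write $\tilde f=|F|^2G^2$ with $F=(1-e^{-i\lambda})^{-\tilde d}$ and $G=\exp(\frac12\sum\tilde b_j\cos j\lambda)$. Let $P,P_1,P_2$ be the orthogonal projections of $L^2$ onto $\mathcal P$, $F\mathcal P$ and $GF\mathcal P$. Their ranks are equal, so

$$\|P_i-P\|_F^2=2\|(I-P_i)P\|_F^2=2\|(I-P)P_i\|_F^2 .$$

The functions $Fe^{it\lambda}$ represent fractional noise with unit innovations $e^{it\lambda}$. Its partial autocorrelations are $\alpha_j=\tilde d/(j-\tilde d)$ (Hosking 1981), so $|\alpha_j|\le1/j$.

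For $1\le t\le n$, consider the error in predicting $Fe^{it\lambda}$ from the preceding $t-1$ terms. It lies in $F\mathcal P$, has squared norm $\prod_{j\ge t}(1-\alpha_j^2)^{-1}$, and has inner product one with $e^{it\lambda}$. Therefore

$$\|(I-P_1)e^{it\lambda}\|_2^2\le1-\prod_{j\ge t}(1-\alpha_j^2)\le2/t .$$

Summing over $t$ gives $\|P_1-P\|_F^2\le CL$.

Both $G$ and $1/G$ are bounded. The sum $\sum|j||\hat G_j|^2$ is a constant multiple of $\iint|G(\lambda)-G(\lambda')|^2/|e^{i\lambda}-e^{i\lambda'}|^2$. It is bounded because $\sum j\tilde b_j^2\le R^2$ and the exponential is locally Lipschitz. Also $P_2=GP_1G^{-1}P_2$ and $\|(I-P)GP\|_F=[G]$. Hence

$$\|P_2-P\|_F\le C([G]+\|P_1-P\|_F)\le C\sqrt L .$$

Define $Ux=GFp_{\Omega^{-1/2}x}$. Then $A(h)=U^*hU$ and $U^*U=I-vv'$, where $v=\sigma_\mu\Omega^{-1/2}\underline1$ and $|v|<1$. Thus $\Gamma=UU^*$ satisfies $0\le\Gamma\le P_2$ and $\|\Gamma-P_2\|_F\le1$. For bounded $h$,

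$$\max(\|hU\|_F,\|h\Gamma\|_F)\le\|hP_2\|_F\le\sqrt n\|h\|_2+C\sqrt L\|h\|_\infty .$$

Together with $\|U\|\le1$, this gives the three norm bounds with $\|h\|_\infty$ in place of $\|h\|_*$. For the trace norm, apply it to $|h|^{1/2}$. Moreover, for bounded $h$ and $k$,

$$|\operatorname{tr}A(h)A(k)-\operatorname{tr}\Sigma(h)\Sigma(k)|=|\operatorname{tr}(\Gamma h\Gamma k-PhPk)|\le\|\Gamma-P\|_F\|k\|_\infty(\|h\Gamma\|_F+\|Ph\|_F).$$

For general $h$, deleting its values on $O$ changes $A(h)$ and $\Sigma(h)$ by at most $Cn^{-8}\|h\|_*$ in operator norm, by (A.3). What remains is bounded by $C\|h\|_*$. So the preceding bounds hold with $\|\cdot\|_*$. Finally,

$$|\operatorname{tr}\Sigma(h)\Sigma(k)-2\langle h,k\rangle_n|\le\sum_j\min(|j|,n)|\hat h_j\hat k_j|\le\sqrt n\|h\|_2[k],$$

which proves (A.4).

For $r\in\mathcal R$ we have $e^{|r|}-1\le\eta V$ everywhere, and $|e^r-1-r|\le\eta|r|$ outside $O$. This gives (A.5). □

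**Lemma 2.** *For real symmetric $H$ with $\|H\|\le1/2$,*

$$\log\mathbb Ee^{\mathcal Q(H)/2}\le(\tfrac14+C\|H\|)\|H\|_F^2+C\|H\|.$$

*For any real $H$ and $x\ge1$,*

$$\mathbb P\big(|\mathcal Q(H)|>C(\sqrt x\|H\|_F+x\|H\|)\big)\le2e^{-x}.$$

*The same bounds hold if $Z$ is standard normal.*

**Proof.** Under $\mathbb P$, $Z$ has covariance $A(1)=I-vv'$ and mean $(\tilde\mu-\mu_0)v/\sigma_\mu$, which is bounded. Put $\bar H=A(1)^{1/2}HA(1)^{1/2}$. Gaussian integration gives

$$\log\mathbb Ee^{Z'HZ/2}=-\tfrac12\log\det(I-\bar H)+O(\|H\|).$$

Also $|\operatorname{tr}\bar H-\operatorname{tr}H|\le\|H\|$. Expanding the logarithm proves the first bound. The second follows by Chernoff's method, applied to multiples of the symmetric part of $H$. The standard normal case is the same calculation with zero mean and $v=0$. □

### A.2 Contraction for the Spectral Density

Put $s=n^{1/(2\beta+1)}L^{2\beta/(2\beta+1)}$, so that $n^c\le s\le n^{1/2-c}$. Let $M=2^{l_0}$ be the smallest power of two exceeding $K_1s$, where $K_1\ge1$ is chosen below. Then

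$$M^{-2\beta}\le s/n,\qquad\sum_{l\ge l_0}l\rho_l\le\tau^4,\qquad\sum_{j\ge M}|\tilde b_j|\le CM^{1/2-\beta}\le\tau^4 .\tag{A.6}$$

**Lemma 3.** *For suitable $K_1$ and $K_2$, $\ \mathbb E\,\Pi(m\ge M\text{ or }\|r\|_n^2>K_2s\mid X)\le Cn^{-3}$.*

**Proof.** We follow the testing scheme of Ghosal et al. (2000).

*Step 1: the denominator.* Let $m_0=\lceil(n/L)^{1/(2\beta+1)}\rceil$. Consider the set on which $m=m_0$, $u_l=0$ for $l\ge1$, $|d-\tilde d|\le n^{-2}$, and $|c_j-\tilde b_j|\le n^{-2}$ for $j\le m_0$. It has prior mass at least $e^{-Cs}$.

On this set $r\in\mathcal R$ and $\|r\|_n^2\le Cs$. By (A.5), $\operatorname{tr}\kappa(\Delta(r))+\|B(r)\|_F^2\le Cs$ and $\|B(r)\|\le1$. Apply Jensen's inequality to the normalized prior on this set, and then Lemma 2 to the average of $B(r)$. This gives $\int e^{\ell}\,\mathrm d\Pi\ge e^{-C_1s}$ with probability at least $1-2e^{-s}$.

By Bayes' formula, $\mathrm d\mathbb P/\mathrm dQ_{\tilde f}$ is the ratio of the posterior and prior densities of $\mu$ at $\tilde\mu$, given $f=\tilde f$. By (A.3) it is at most

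$$C\{1+\sigma_\mu^2\underline1'\Sigma(\tilde f)^{-1}\underline1\}^{1/2}\le n^2 .$$

Thus, for every parameter set $\mathcal F$ and test $\phi$,

$$\mathbb E\,\Pi(\mathcal F\mid X)\le\mathbb E\phi+2e^{-s}+n^2e^{C_1s}\int_{\mathcal F}Q_f(1-\phi)\,\mathrm d\Pi .$$

We may therefore discard $\mathcal F$ if $\mathbb E\phi\le n^{-3}$ and the last integral is at most $e^{-(C_1+1)s}$.

Taking $\phi=0$ and $K_1$ large discards $\{m\ge M\}$. The test $1\{|X_1|>n\}$ discards $\{\int f>e^{K_3s}\}$ for large $K_3$, since its type II error there is at most $ne^{-K_3s/2}$.

*Step 2: local tests.* Let $a=\pi/\lceil\sqrt n\rceil$ and $I_i=[ia,(i+1)a]$ for $1\le i<\pi/a$. Fix one such interval $I$, with center $\lambda_I$ and middle half $I'$. Let $N=\lfloor n/3\rfloor$, let $\mathcal T_N$ be the Chebyshev polynomial of degree $N$, and set

$$D(\lambda)=\sum_{\pm}\mathcal T_N\Big(\frac{1+\cos(\lambda\pm\lambda_I)}{1+\cos(a/2)}\Big).$$

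Then $|D|\le2$ outside $\pm I$, and $D\ge e^{c\sqrt n}$ on $\pm I'$.

Consider the polynomials $q$ in $e^{i\lambda}$, of degree less than $N$ and with real coefficients, that vanish at every node $2\pi j/N$ outside $\pm I'$. They form a real space of dimension $k\ge c\sqrt n$. Each $p=e^{i(N+1)\lambda}Dq$ lies in $\mathcal P$, has real coefficients and vanishes at zero.

Lagrange interpolation at the nodes gives $\|q\|_\infty\le ne^{-c\sqrt n}\|p\|_\infty$. By (A.3), $\int f\le e^{K_3s}$ and $s=o(\sqrt n)$,

$$\int_{(\pm I)^c}|p|^2(f+\tilde f)\le n^{-1}\int|p|^2\tilde f .$$

Hence $\int|p|^2f/\int|p|^2\tilde f$ is at least $1+\tau^2/2$ if $r\ge\tau^2$ on $I$. It is at most $1-\tau^2/2$ if $r\le-\tau^2$ on $I$.

Choose a basis $p_{x_1},\dots,p_{x_k}$ of this space that is orthonormal in $L^2(\tilde f)$, and put $\chi_I=k^{-1}\sum_j(x_j'X)^2$. Since $x_j'\underline1=0$, this statistic does not depend on the mean. Under $\mathbb P$, $k\chi_I$ is chi-squared with $k$ degrees of freedom.

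Reject if $|\chi_I-1|>\tau^2/4$ for some $I$. Against the alternatives just described, both errors are at most $C\sqrt n\exp(-c\sqrt n\tau^4)$. Since $\sqrt n\tau^4/s\to\infty$, we may discard these alternatives. By continuity of $r$, each $I_i$ now contains a point $\lambda_i$ with $|r(\lambda_i)|\le\tau^2$.

*Step 3: the remaining $r$ lie in $\mathcal R$.* By (4), $r=q+\delta g_0+\xi$, where $q$ is a cosine polynomial of degree less than $M$, $\delta=a_{l_0-1}-\tilde d$, and

$$\xi=\sum_{l\ge l_0}u_lg_l-\sum_{j\ge M}\tilde b_j\cos j\lambda .$$

By (A.1) and (A.6), $|\xi|\le\tau^3\omega$ and $[\xi]\le\tau^3$. Thus $|q(\lambda_i)+\delta g_0(\lambda_i)|\le2\tau^2$.

Every point of $[0,\pi]$ is within $2a$ of some $\lambda_i$, and $g_0(\lambda_1)-g_0(\lambda_4)\ge1$. Bernstein's inequality therefore gives

$$(1-2aM)\|q\|_\infty\le2\tau^2+CL|\delta|,\qquad|\delta|\le4\tau^2+4aM\|q\|_\infty .$$

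As $aML\to0$, we obtain $|\delta|\le C\tau^2$ and $\|q\|_\infty\le CL\tau^2$. Also $[r]\le\sqrt M\|r\|_2+[\delta g_{l_0}+\xi]$. Hence $r\in\mathcal R$.

*Step 4: the rate.* Let $\varrho^2=K_2s$. For each remaining $r$ with $\|r\|_n>\varrho$, put $h_r=\varrho r/\|r\|_n$, which lies in $\mathcal R$.

In the norm $\|\cdot\|_n$, each $h_r$ is within distance one of the span of $\log\tilde f$, the $\cos j\lambda$ with $j<M$, and the $g_l$ with $2^l\le n$. This span has dimension at most $2M$. By volume comparison, a maximal $\varrho/2$-separated subset $\mathcal H$ of the $h_r$ has at most $9^{2M}$ elements.

Reject if $W(h)>\varrho^2/4$ for some $h\in\mathcal H$. By (A.5) and Lemma 2, the type I error is at most $2\cdot9^{2M}e^{-c\varrho^2}$, with $c$ independent of $K_2$.

Given $r$, choose $h\in\mathcal H$ within $\varrho/2$ of $h_r$. Under $Q_f$, the mean of $W(h)$ is

$$\tfrac12\operatorname{tr}A(h)\Delta(r)\ge(\tfrac78-\eta)\varrho\|r\|_n\ge\varrho^2/2 .$$

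Since $\|I+\Delta(r)\|\le2$, the standard normal case of Lemma 2 bounds the type II error by $2e^{-c\varrho^2}$. Taking $K_2$ large completes the proof. □

### A.3 Expansion Along the Dyadic Directions

From now on $l_0<J\le J_1:=\lfloor(\log_2n)/(2\beta)\rfloor$. Put

$$w=Ls/\sqrt n,\qquad y_J=\sqrt n\,2^{-\beta J}\ge1,\qquad\psi_J=(a_J-\tilde d)g_J+\sum_{l>J}u_lg_l,\qquad\bar r=r-\psi_J .$$

Let $r_j$ be the cosine coefficients of $r$. Those of $\bar r$ equal $r_j$ for $j<2^J$, and, when $m<M$, they equal $-\tilde b_j$ for $j\ge2^J$. Define

$$\mathcal G_J=\Big\{m<M,\quad\sum_{j<M}r_j^2\le4K_2s/n,\quad|a_l-\tilde d|\le w\ \text{ for }l_0\le l<J\Big\}.$$

Both $\bar r$ and $\mathcal G_J$ depend only on $\vartheta_J=(m,c_0,\dots,c_m,u_0,\dots,u_{J-1})$.

Suppose $m<M$ and $\|r\|_n^2\le K_2s$. For $M\le j<2M$ we have $r_j=2(a_{l_0}-\tilde d)/j-\tilde b_j$. Hence

$$|a_{l_0}-\tilde d|\le C\sqrt M\big(\sqrt{s/n}+M^{-\beta}\big)\le Cs/\sqrt n,\tag{A.7}$$

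and so $\mathcal G_{l_0+1}$ holds.

On $\mathcal G_J$, use Cauchy–Schwarz for the coefficients below $M$ and for the tail of $\tilde b$, and sum over the at most $CL$ remaining dyadic blocks. This gives

$$\|\bar r\|_\infty+[\bar r]+\sum_j|\bar r_j|\log(2+j)\le w_1:=L^3w .\tag{A.8}$$

Let $\Psi_J$ be the set of finite sums $\sum_{l\ge J}t_lg_l$ with $|t_l|\le3\rho_l$. By (A.1) and (A.6), $\Psi_J\subset\mathcal R$.

**Lemma 4.** *There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le Cn^{-3}$ on which the following holds. For all $l_0<J\le J_1$, all parameters in $\mathcal G_J$ and all $\psi\in\Psi_J$, the function $\Lambda(\psi)=\ell(\bar r+\psi)-\ell(\bar r)$ satisfies*

$$\big|\Lambda(\psi)-W(\psi)+\tfrac12\|\psi\|_n^2\big|\le\tfrac1{100}\|\psi\|_n^2+Cy_J^2 .$$

**Proof.** We treat the two terms of (2) separately.

*The random term.* Expanding the exponential and the inverse gives $B(r)=\sum_{k\ge1}B_k(r,\dots,r)$. Here $B_k(h_1,\dots,h_k)$ is the sum, over the $2^{k-1}$ divisions of $(1,\dots,k)$ into consecutive blocks $E_1,\dots,E_p$, of

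$$(-1)^{p-1}\prod_{i=1}^p\frac1{|E_i|!}A\Big(\prod_{\nu\in E_i}h_\nu\Big).$$

In particular $B_1=A$.

Suppose every $|h_\nu|\le C\omega$. By Lemma 1 and $\omega^j\le j!L^jV$, a block of length $j$ contributes operator norm at most $(CL)^j$. The series therefore converge absolutely when $|r|\le C\tau\omega$.

Now use the Frobenius bound for the block containing a given index $\nu$. Since $\|h_\nu V\|_n\le C(\|h_\nu\|_n+1)$, we get

$$\|B_k(h_1,\dots,h_k)\|_F\le(CL)^k(\|h_\nu\|_n+\sqrt L)\quad\text{for each }\nu .\tag{A.9}$$

Enumerate $e_{2j+1}=\cos j\lambda$ and $e_{2l+2}=g_l$ for $j,l\ge0$, with weights $\varpi_i=1+\log(1+i)$. Let $\mathcal E$ be the event that, for all $k\ge2$ and all indices,

$$|\mathcal Q(B_k(e_{i_1},\dots,e_{i_k}))|\le CL\,\varpi_{i_1}\cdots\varpi_{i_k}\|B_k(e_{i_1},\dots,e_{i_k})\|_F .$$

Lemma 2 with $x=3L+2\sum_\nu\log(1+i_\nu)$ gives

$$\mathbb P(\mathcal E^c)\le2n^{-3}\sum_k(\pi^2/6-1)^k\le Cn^{-3}.$$

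By (A.6) and (A.8), the coefficients of $\bar r$ and of $\psi=\sum t_lg_l$ have $\varpi$-weighted $\ell^1$ norms at most $\tau$. Also

$$\sum_l|t_l|\varpi_{2l+2}(\|g_l\|_n+\sqrt L)\le CL(1+\|\psi\|_n).$$

To see this, use Cauchy–Schwarz and (A.2) for the terms $|t_l|\|g_l\|_n$ with $2^l\le n$, and (A.6) for the rest.

Telescope $B_k(\bar r+\psi,\dots,\bar r+\psi)-B_k(\bar r,\dots,\bar r)$ into $k$ terms, each with one argument equal to $\psi$. Expand multilinearly and apply (A.9) at that argument. On $\mathcal E$ this yields

$$|\mathcal Q(B(\bar r+\psi)-B(\bar r)-A(\psi))|\le CL^2\sum_{k\ge2}k(CL)^k(2\tau)^{k-1}(1+\|\psi\|_n)\le\eta(1+\|\psi\|_n).$$

*The deterministic term.* Put $H_0=\Delta(\bar r)$ and $H_1=\Delta(\bar r+\psi)-H_0$. Then $H_1=A(\psi+k_1+k_2)$, where

$$k_1=\psi(e^{\bar r}-1),\qquad k_2=e^{\bar r}(e^\psi-1-\psi).$$

Write $\nu=1+n\|\psi\|_1$. We have $|k_1|\le Cw_1|\psi|$ and $|k_2|\le C\psi^2e^{|\psi|}$. Splitting integrals at $O$, Lemma 1 gives

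$$\begin{gathered}\|H_0\|\le Cw_1,\qquad\|H_0-A(\bar r)\|\le Cw_1^2,\qquad\|H_1\|\le\eta,\qquad\|H_1-A(\psi)\|_F\le\eta(1+\|\psi\|_n),\\ \|H_1\|_{\rm tr}\le C\nu,\qquad\|A(k_1)\|_{\rm tr}\le Cw_1\nu,\qquad\|A(k_2)\|_{\rm tr}\le C(1+\|\psi\|_n^2).\end{gathered}$$

Now $\kappa'(x)=x-x^2(2+x)/(1+x)^2$. Integrating $\operatorname{tr}H_1\kappa'(H_0+tH_1)$ over $0\le t\le1$ shows that

$$\begin{aligned}\operatorname{tr}\{\kappa(H_0+H_1)-\kappa(H_0)\}&=\operatorname{tr}H_1H_0+\tfrac12\|H_1\|_F^2+O(w_1^2\nu+\eta\|H_1\|_F^2)\\&=2\langle\psi,\bar r\rangle_n+\|\psi\|_n^2+O\{w_1^2\nu+\eta(1+\|\psi\|_n^2)\}.\end{aligned}$$

The second line uses the preceding bounds, (A.5), and (A.4) with $h=\psi$ and $k=\bar r$.

The function $\psi$ has no coefficients below lag $2^J$. Hence $|\langle\psi,\bar r\rangle_n|\le Ry_J\|\psi\|_n$. By (A.1), (A.2) and Cauchy–Schwarz,

$$n\|\psi\|_1\le CL\|\psi\|_n/\sigma_J\le CLn^{(2\beta-1)/(4\beta)}y_J\|\psi\|_n .$$

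On the other hand, $w_1^2\le L^{10}n^{-(2\beta-1)/(2\beta+1)}$. Because $\beta>1/2$, we have $2\beta+1<4\beta$, and therefore $w_1^2\nu\le1+y_J\|\psi\|_n$.

The total error is thus at most $C+Cy_J\|\psi\|_n+\eta\|\psi\|_n^2$. Young's inequality completes the proof. □

### A.4 The Posterior of the Memory Parameter

For a finite nonempty set $S$ of integers exceeding $l_0$, put

$$Y_S=\sup\Big\{W(\psi)-\tfrac38\|\psi\|_n^2:\ \psi=\sum_{l\in S}t_lg_l,\ |t_l|\le2\rho_l\Big\}.$$

**Lemma 5.** *$\mathbb Ee^{Y_S/2}\le C^{|S|}$.*

**Proof.** Round the $t_l$ independently and without bias to adjacent points of the grids $\min(\rho_l,\sigma_l)\mathbb Z$. This preserves the mean of the linear function $W(\psi)$. By (A.1), it increases the mean of $\|\psi\|_n^2$ by at most $|S|/2$. So $Y_S$ is at most $|S|$ plus the corresponding maximum over grid points with $|t_l|\le3\rho_l$.

At each grid point, Lemma 2, (A.5) and (A.2) give

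$$\mathbb E\exp\{\tfrac12W(\psi)-\tfrac3{16}\|\psi\|_n^2\}\le2e^{-\|\psi\|_n^2/20}\le2\prod_{l\in S}e^{-t_l^2/(120\sigma_l^2)} .$$

Sum over the grid. A coordinate with mesh $\rho_l$ has seven values. A coordinate with mesh $\sigma_l$ contributes at most $\sum_{k\in\mathbb Z}e^{-k^2/120}$. □

Write $\bar\Pi(\cdot)=\mathbb E\{1_{\mathcal E}\Pi(\cdot\mid X)\}$ and $p_S=\prod_{l\in S}p_l$.

**Lemma 6.** *For either choice of $p_l$, and for $l_0<J\le J_1$, $z\ge1$ and $x\ge0$,*

$$\bar\Pi\big(\mathcal G_J,\ |a_{J-1}-\tilde d|\le z\sigma_J,\ \|\psi_J\|_n^2>x\big)\le CL(z/p_J)^{1/2}\exp(Cy_J^2-x/20).$$

**Proof.** The prior of $(u_0,u_1,\dots)$ is proportional to Lebesgue measure in $u_0$ times the product law of the other coordinates, restricted to $\sum u_l\in\mathcal D$.

Condition on a value of $\vartheta_J$ satisfying the first two conditions. Then $|d-\tilde d|\le w+\sum_{l\ge J}\rho_l=o(1)$, so the restriction is inactive and $(u_l)_{l\ge J}$ has its product prior. The conditional posterior has density proportional to $e^{\Lambda(\psi_J)}$ with respect to this prior. Note that $w+\sigma_J\le\rho_J$, so $|a_J-\tilde d|\le2\rho_J$.

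For the denominator, keep only $u_l=0$ for $l>J$, and take $a_J-\tilde d$ in $[0,\sigma_J]$ or $[-\sigma_J,0]$. Choose the sign so that $W(\psi_J)\ge0$. Lemma 4 gives $\Lambda(\psi_J)\ge-Cy_J^2$ there. The corresponding values of $u_J$ form an interval of length $\sigma_J$, on which (3) is at least $c/(z\sigma_JL^2)$. The denominator is therefore at least

$$c\,p_J\,e^{-Cy_J^2}/(zL^2).$$

For the numerator, split according to $S=\{l>J:u_l\ne0\}$. By Lemma 4 it is at most

$$e^{Cy_J^2-x/10}\sum_Sp_S\,e^{Y_{S\cup\{J\}}} .$$

Neither bound depends on $\vartheta_J$.

As in Walker (2004), bound the posterior probability by its square root, and use subadditivity of the square root. The result follows from Lemma 5, because

$$\sum_SC^{|S|}\sqrt{p_S}\le\prod_l(1+C\sqrt{p_l})<\infty .\qquad\square$$

**Proof of Theorem 1.** Part (iii) follows from Lemma 3. Let $\gamma_n=L$ in case (i) and $\gamma_n=\log L$ in case (ii). In both cases $\log(1/p_J)\le C\gamma_n$ for $J\le J_1$.

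*Step 1: induction over scales.* Apply Lemma 6 with $z=\sqrt n$ and $x=K_4(y_J^2+L)$. The condition involving $z$ is automatic on $\mathcal G_J$, and for large $K_4$ the bound is at most $n^{-3}$. When $\|\psi_J\|_n^2\le x$, (A.2) gives

$$(a_J-\tilde d)^2\le2K_4\sigma_J^2(y_J^2+L)\le2K_4\big(M^{1-2\beta}+Ln^{-(2\beta-1)/(2\beta)}\big)\le w^2.\tag{A.10}$$

Thus $\mathcal G_J$ implies $\mathcal G_{J+1}$, apart from a set of $\bar\Pi$-mass $n^{-3}$. Lemma 3 and (A.7) start the induction. Outside a set of $\bar\Pi$-mass $n^{-2}$, both $\mathcal G_J$ and (A.10) hold for every $l_0<J\le J_1$.

*Step 2: the critical scale.* Fix $\epsilon\in(0,1]$, to be chosen below. Let $J_0$ be the smallest integer with $y_{J_0}^2\le\epsilon\gamma_n$. Then $2^{J_0}\asymp(n/\gamma_n)^{1/(2\beta)}$, and both $J_0-l_0$ and $J_1-J_0$ tend to infinity.

By (A.10) at level $J_0-1$, we have $|a_{J_0-1}-\tilde d|\le C\sqrt L\sigma_{J_0}$. Apply Lemma 6 again, now with $z=C\sqrt L$ and $x=K_5\gamma_n$. Outside a further set of $\bar\Pi$-mass $e^{-2\gamma_n}$, (A.2) gives

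$$\sum_{l\ge J_0}(a_l-\tilde d)^2/\sigma_l^2\le2K_5\gamma_n .\tag{A.11}$$

Consequently, for at least one of the boundedly many levels $J_0\le J<J_0+\lceil2K_5/\epsilon\rceil$, the parameter lies in

$$\mathcal A_J=\mathcal G_J\cap\{(a_J-\tilde d)^2\le\epsilon\gamma_n\sigma_J^2\}.$$

*Step 3: excluding higher levels.* Fix such a $J$ and condition on $\vartheta_{J+1}$ in $\mathcal A_J$. As before, $(u_l)_{l>J}$ has its product prior. Write $\psi_J=\chi+\varphi$ with $\chi=(a_J-\tilde d)g_J$. Then $\|\chi\|_n^2\le2\epsilon\gamma_n$ and $y_J^2\le\epsilon\gamma_n$.

Suppose $S=\{l>J:u_l\ne0\}$ is nonempty. By Lemma 4 and the inequality $\|\chi+\varphi\|_n^2\ge\frac45\|\varphi\|_n^2-4\|\chi\|_n^2$,

$$\Lambda(\chi+\varphi)-\Lambda(\chi)\le Y_S+2C_2\epsilon\gamma_n ,$$

where $C_2$ does not depend on $\epsilon$. Comparing with the configuration $\varphi=0$, the conditional posterior probability of $S$ is at most $Cp_S\exp(Y_S+2C_2\epsilon\gamma_n)$.

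Let $l^*$ be the largest $l\ge1$ with $u_l\ne0$, or zero if there is none. Take square roots, use Lemma 5, and sum over the sets $S$ with maximum $l$. This gives

$$\bar\Pi(\mathcal A_J,\ l^*=l)\le C\sqrt{p_l}\,e^{C_2\epsilon\gamma_n},\qquad l>J.\tag{A.12}$$

Now choose $\epsilon=\min\{1,1/(4\beta_2C_2)\}$. On $\mathcal A_J\cap\{l^*\le J\}$ we have $d=a_J$, so

$$(d-\tilde d)^2\le\gamma_n\sigma_J^2\le C(\gamma_n/n)^{(2\beta-1)/(2\beta)}.\tag{A.13}$$

*Step 4: conclusion.* In case (ii), the sum of (A.12) over $l>J$ is at most $CJ^{-1}L^{1/2}\le CL^{-1/2}$. The other exceptional sets, including $\mathcal E^c$, have total mass $O(L^{-2})$. Together with (A.13), this proves (ii).

In case (i), suppose $l^*=l>J$ and (A.11) holds. Then $(d-\tilde d)^2=(a_l-\tilde d)^2\le2K_5L\sigma_l^2$. By (A.12), these parameters contribute at most

$$CL\,n^{1/(4\beta_2)}\sum_{l>J}\frac{2^l}n4^{-l}=\frac{CL}n\,n^{1/(4\beta_2)}2^{-J}\le\frac{CL}n$$

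to the expected posterior second moment. The exceptional sets contribute $O(n^{-2})$, because $|d-\tilde d|\le1$. Adding (A.13) and applying Jensen's inequality proves (i). □

## Appendix B - Lower Bounds

**Proof of Theorem 2.** Take $(d^\circ,0,0)$ as the reference parameter, with law $\mathbb P$ and spectral density $\tilde f$. Use the notation above with $\mu_0=\sigma_\mu=0$, so that $Z$ is standard normal. Let $\gamma_n=L$ in part (i) and $\gamma_n=\log L$ in part (ii). For a small constant $a>0$, put

$$\delta_n(\beta)=(\gamma_n/n)^{\frac{2\beta-1}{4\beta}},\qquad l(\beta)=\Big\lfloor\frac{\log_2(n/\gamma_n)}{2\beta}\Big\rfloor,\qquad t_l=a\sigma_l\sqrt{\gamma_n}.$$

Let $\mathbb P_l$ be the centered Gaussian law with spectral density $\tilde fe^{t_lg_l}$. Its memory parameter is $d^\circ+t_l$. Its nonzero short memory coefficients are $b_j=-2t_l/j$ for $1\le j<2^l$. For $l=l(\beta)$,

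$$a\delta_n(\beta)/\sqrt2\le t_l\le a\delta_n(\beta),\qquad\sum_j(1+j)^{2\beta}b_j^2\le Ct_l^22^{(2\beta-1)l}\le Ca^2 .$$

This parameter thus belongs to $\Theta_\beta$ for large $n$, once $a$ is small in terms of $R$ and the range of $\beta$.

Let $\xi_l=\mathrm d\mathbb P_l/\mathrm d\mathbb P$ and $\Delta_l=\Delta(t_lg_l)$. For the levels under consideration, $t_lg_l\in\mathcal R$. Gaussian integration gives $\mathbb E\xi_l\xi_k=\det(I-\Delta_l\Delta_k)^{-1/2}$. By (A.5), $\|\Delta_l\Delta_k\|_F=o(1)$. Using (A.5) again, together with (A.1), we obtain uniformly

$$\log\mathbb E\xi_l\xi_k=t_lt_k\langle g_l,g_k\rangle_n+o(1)\le2a^2\gamma_n2^{-|l-k|/2}+o(1).\tag{B.1}$$

Set $c=a/3$ in both parts.

*(i)* Take $2a^2<\alpha$ and let $E_n=\{T_n-d^\circ>c\delta_n(\beta)\}$. Markov's inequality gives $\mathbb P(E_n)=O(n^{-\alpha})$. By Cauchy–Schwarz and (B.1),

$$\mathbb P_{l(\beta)}(E_n)^2=O(n^{2a^2-\alpha})\to0 .$$

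Outside $E_n$, the error under $\mathbb P_{l(\beta)}$ is at least $(2^{-1/2}-1/3)a\delta_n(\beta)$, which exceeds $c\delta_n(\beta)$.

*(ii)* Take $2a^2<1/2$. Let $\mathcal B$ be the Borel set of $\beta\in[\beta_1,\beta_2]$ for which the probability of an error exceeding $c\delta_n(\beta)$ tends to zero under both $\mathbb P$ and $\mathbb P_{l(\beta)}$. It suffices to show that $\mathcal B$ has measure zero.

Suppose not. Choose $\beta^*\in\mathcal B$ such that $\mathcal B'=\mathcal B\cap[\beta_1,\beta^*]$ has positive measure. Let $\bar{\mathbb P}$ be the average of $\mathbb P_{l(\beta)}$ with $\beta$ uniform on $\mathcal B'$.

Each level has weight $O(1/L)$ in this mixture. So pairs of levels with $|l-k|\le\sqrt L$ have total weight $O(L^{-1/2})$. By (B.1),

$$\mathbb E(\mathrm d\bar{\mathbb P}/\mathrm d\mathbb P)^2\le O(L^{2a^2-1/2})+\exp\{2a^2\gamma_n2^{-\sqrt L}+o(1)\}\to1 .$$

Hence the total variation distance between $\bar{\mathbb P}$ and $\mathbb P$ tends to zero.

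Now let $E_n=\{T_n-d^\circ>c\delta_n(\beta^*)\}$. Since $\beta^*\in\mathcal B$, we have $\mathbb P(E_n)\to0$. For every $\beta\in\mathcal B'$,

$$t_{l(\beta)}-c\delta_n(\beta)>c\delta_n(\beta)\ge c\delta_n(\beta^*),$$

so $\mathbb P_{l(\beta)}(E_n)\to1$. Dominated convergence gives $\bar{\mathbb P}(E_n)\to1$, a contradiction. □
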